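# The Minimax Risk of Estimating the Support of a Uniform Distribution in a Vapnik–Chervonenkis Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We observe $n$ independent points, uniformly distributed on an unknown member of a known class of subsets of $\mathbb R^k$ with finite positive volumes. The loss is the relative volume of the symmetric difference. For every class of finite Vapnik–Chervonenkis (VC) dimension we express the minimax risk through a one-sided packing quantity. The upper and lower bounds agree up to a constant factor, an additive term of order $1/n$, and an arbitrarily small relative change of $n$. The constant depends only on the VC dimension and on the size of that change. This gives a necessary and sufficient geometric condition for such a class to admit the rate $1/n$. For semialgebraic families of polyhedra we deduce that the risk is either $O(1/n)$ or of exact order $\log\log n/n$ or $\log n/n$. For each $a\in[0,1]$ we also construct a class of star-shaped sets with minimax rate $(\log n)^a/n$, on which the maximum likelihood estimator has worst-case risk at least of order $\log n/n$.*

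**Keywords:** *support estimation, minimax risk, Vapnik–Chervonenkis class, point processes*

## 1 Introduction and main results

Suppose that $Z_1,\dots,Z_n$ are drawn independently from the uniform distribution on an unknown set $A_0\subset\mathbb R^k$. The set belongs to a given class $\mathcal A$ of Borel sets of finite positive Lebesgue measure $\lambda$. We measure errors by the Marczewski–Steinhaus pseudometric [12]
$$\rho(A,B)=\frac{\lambda(A\Delta B)}{\lambda(A\cup B)},$$
which is within a factor 2 of the total variation distance between the two uniform distributions. The minimax risk is
$$\mathcal R_n=\inf_{\tilde A}\ \sup_{A\in\mathcal A}E_A\,\rho(\tilde A,A),$$
where the estimator $\tilde A$ may be randomized.

The study of this problem goes back to the work of Rényi and Sulanke [14] on convex hulls. Minimax rates for large classes, defined by convexity or smoothness, are given by Korostelev and Tsybakov [9] and by Mammen and Tsybakov [11].

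Schreiber [16] considered small classes of star-shaped sets. He studied the maximum likelihood (ML) estimator $\hat A_n$, a set of least volume in $\mathcal A$ covering the sample. Under a compactness condition, called (REG), he proved a limit theorem for it at the rate $1/n$. He observed that (REG) is restrictive, and asked how the richness of the class should be balanced against the accuracy of estimation. We determine the attainable accuracy under the single assumption

**(VC)** No set of more than $d$ points is shattered by $\mathcal A$, where $1\le d<\infty$.

This holds for every semialgebraic family of sets, and hence for the usual finite-dimensional models.

Under (VC), the $\epsilon$-net theorem [4] gives $\mathcal R_n=O(\log n/n)$, while two-point arguments give lower bounds of order at most $1/n$. The same gap appears in the bounds for polytopes surveyed by Brunel [5]. The entropy theory of Le Cam [10], Birgé [2], and Yang and Barron [18] does not close it. Its lower bounds need control of likelihood ratios, and uniform distributions on different sets are not mutually absolutely continuous. For classification, the role of the logarithm has been analysed by Zhivotovskiy and Hanneke [19], but there one also sees points outside the set. We know of no earlier result giving the order of $\mathcal R_n$ for an arbitrary VC class.

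The difficulty is an asymmetry. One observation can reveal a bump on a set, whereas a hole can be recognized only by the absence of observations. The following definition treats the two differently.

**Definition 1** *Let $\delta>0$, $0<\epsilon\le1/2$ and $0\le\ell\le1$. Sets $A_1,\dots,A_M\in\mathcal A$ form a $(\delta,\epsilon,\ell)$-cluster if there is a Borel set $B$ of finite volume, called the centre, such that*

**(C1)** $\rho(A_i,A_j)>\delta\epsilon$ *for $i\ne j$,*

**(C2)** $\rho(A_i,B)\le\epsilon$ *for all $i$,*

**(C3)** $\lambda(A_i\setminus B)\le\ell\,\lambda(A_i)$ *for all $i$.*

*For real $n>0$, the cluster is $n$-large if $M\ge2(1-\epsilon)^{-n}$.*

Put
$$r_\delta(n)=\sup\big\{\epsilon(1-\ell)^n \;\big|\; \mathcal A\text{ contains an $n$-large $(\delta,\epsilon,\ell)$-cluster}\big\},$$
with $\sup\emptyset=0$. The factor $(1-\ell)^n$ is a lower bound for the probability that no observation falls outside the centre. We write $r_\delta(n;A)$ for the same supremum over clusters having $A$ as a member.

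Our main theorem states that clusters are the only obstruction to estimation.

**Theorem 1** *Assume (VC) and let $0<\delta\le1/40$. There is a constant $C$, depending only on $d$ and $\delta$, such that for all $n\ge1$*
$$\frac\delta4\,r_\delta(n)\ \le\ \mathcal R_n\ \le\ C\Big(r_\delta\big((1-20\delta)n\big)+\frac1n\Big).$$
*More precisely, there is an estimator $\tilde A$ with values in $\mathcal A$ such that*
$$E_A\,\rho(\tilde A,A)\le C\Big(r_\delta\big((1-20\delta)n;A\big)+\frac1n\Big)\qquad\text{for every }A\in\mathcal A. \tag{1}$$
*The lower bound holds for every $\delta>0$ and does not require (VC).*

No parametrization, smoothness or shape restriction is assumed, and $C$ does not depend on $k$. The theorem also identifies the condition that replaces (REG) when arbitrary estimators are allowed:

**(REG\*)** There are $\kappa\in(0,1]$ and $M_0<\infty$ such that, for every $\epsilon$, each $(1/40,\epsilon,\kappa\epsilon)$-cluster has at most $M_0$ members.

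**Corollary 1** *Under (VC), $\mathcal R_n=O(1/n)$ if and only if (REG\*) holds.*

Section 2 contains the proofs of these two statements. In Section 3 we evaluate $r_\delta(n)$ for semialgebraic families of polyhedra and find only three regimes. In Section 4 we give star-shaped classes with intermediate rates. They show that the factor $(1-\ell)^n$ cannot be omitted, and that the ML estimator can lose a factor $\log n$.

## 2 Proof of Theorem 1

### The lower bound

Take an $n$-large cluster with centre $B$, and any estimator $\tilde A$. By (C1), the events $F_i=\{\rho(\tilde A,A_i)\le\delta\epsilon/2\}$ are disjoint.

Let $Q_i$ and $Q$ be the laws of $n$ independent uniform points in $A_i\cap B$ and in $B$, respectively. Condition (C2) gives $Q_i\le(1-\epsilon)^{-n}Q$, so $\sum_iQ_i(F_i)\le M/2$. Condition (C3) gives $P_{A_i}\ge(1-\ell)^nQ_i$. Therefore
$$\frac1M\sum_iE_{A_i}\rho(\tilde A,A_i)\ \ge\ \frac{\delta\epsilon}2(1-\ell)^n\,\frac1M\sum_iQ_i(F_i^c)\ \ge\ \frac\delta4\,\epsilon(1-\ell)^n .$$
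This proves the lower bound.

### Sets missed by a Poisson process

In the rest of this section, $c$ and $C$ denote positive constants depending only on $d$ and $\delta$. We use two known facts about a class of VC dimension at most $d$.

**(S)** It cuts out at most $(1+N)^d$ subsets from any $N$ points (Sauer [15]).

**(H)** Let $\nu$ be a measure, $\nu(W)<\infty$ and $\eta>0$. A subfamily with $\nu((A\Delta A')\cap W)>\eta$ for all distinct members has at most $C(1+\nu(W)/\eta)^d$ members (Haussler [7]).

By taking a maximal subfamily in (H), we can split any subclass into that many groups. Each group has a *leader* $A^*$ such that $\nu((A\Delta A^*)\cap W)\le\eta$ for all its members $A$. Note also that, for a fixed set $F$, the maps $A\mapsto F\setminus A$ and $A\mapsto F\Delta A$ do not increase the VC dimension.

In the next two lemmas, $\Pi$ is a Poisson process with a $\sigma$-finite intensity measure $\nu$, and $\mathcal D$ is a countable class of VC dimension at most $d$. The first lemma is a form of the $\epsilon$-net theorem. Its proof uses a large second sample, as in Komlós, Pach and Woeginger [8].

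**Lemma 1** *If $\nu(W)<\infty$ and $t\ge0$, then*
$$P\big(\exists D\in\mathcal D:\ \Pi(D\cap W)=0,\ \nu(D\cap W)\ge t\big)\le C(1+\nu(W))^{2d}e^{-t}.$$

**Proof** We may assume $1\le t\le\nu(W)$. Let $\Pi'$ be an independent Poisson process with intensity $t\nu$. If the event occurs, choose the first $D$ witnessing it. By Chebyshev's inequality, $\Pi'(D\cap W)\ge t^2-2t$ with conditional probability at least $3/4$.

Now condition instead on the $N$ points of $\Pi+\Pi'$ in $W$. Each belongs to $\Pi'$ with probability $(1+1/t)^{-1}$, independently of the others. A given subset of at least $t^2-2t$ of these points lies entirely in $\Pi'$ with probability at most
$$(1+1/t)^{2t-t^2}\le e^{5/2-t}.$$
By (S), the probability in the lemma is at most $\frac43e^{5/2-t}E(1+N)^d$. It remains to note that $N$ is Poisson with mean at most $(1+\nu(W))^2$. $\square$

The second lemma bounds the overlap of independently chosen empty sets. Overlap estimates originate with Simon [17]. The level-set argument below is due to Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1]. Rawal and Zhivotovskiy [13] obtain the optimal dependence on $d$ for two sets. We need a version for several sets with an explicit exponent.

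**Lemma 2** *Suppose that $\sup_{D\in\mathcal D}\nu(D)<\infty$. Let $D$ be a random member of $\mathcal D$ with $\Pi(D)=0$ almost surely, and let $D_1,\dots,D_L$ be independent copies of $D$, where $L\ge2$. Then for $t\ge0$*
$$P\big(\nu(D_1\cap\dots\cap D_L)\ge t\big)\le C_{d,L}(1+t)^{2dL}e^{-(L-1)t}.$$

**Proof** Constants in this proof may also depend on $L$. Put $\phi(z)=P(z\in D)$. For $j\ge1$ let $W_j=\{\phi>e^{-j}\}$ and $w_j=\nu(W_j)$, which is finite. Integrating the bound of Lemma 1 gives
$$e^{-j}w_j\le\int_{W_j}\phi\,d\nu=E\,\nu(D\cap W_j)\le C+2d\log(1+w_j).$$
Since $\log(1+w)\le\sqrt w$, we get $w_j\le Ce^{2j}$, and then $\int_{W_j}\phi\,d\nu\le Cj$.

We may assume $t\ge1$. Let $J=\lceil t\rceil$. The part of $D_1\cap\dots\cap D_L$ outside $W_J$ has expected measure
$$\int_{W_J^c}\phi^L\,d\nu\le\sum_{j\ge J}e^{-(L-1)j}\int_{W_{j+1}}\phi\,d\nu\le Ct\,e^{-(L-1)t}.$$
This also bounds the probability that its measure exceeds 1.

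By Lemma 1, $\nu(D_1\cap W_J)\le(8d+L)t$ except with probability $Ce^{-Lt}$. Fix such a $D_1$ and apply Lemma 1 with $W=D_1\cap W_J$. The events $\nu(D_i\cap W)\ge t-1$, for $i=2,\dots,L$, are independent, and each has probability at most $C(1+t)^{2d}e^{-t}$. Combining the three estimates proves the lemma. $\square$

### Two reductions

Put $m=(1-20\delta)n$ and $r(A)=r_\delta(m;A)$. Since $\rho\le1$, it suffices to prove (1) for $n$ larger than a constant depending on $d$ and $\delta$.

First we pass to a countable class. Choose a countable $\mathcal A_1\subset\mathcal A$ whose pairs $(\mathbf 1_A,r(A))$ are dense among all such pairs in the separable space $L^1\times\mathbb R$. The risks of any estimator at $A$ and at $A'$ differ by at most $(n+1)\rho(A,A')$. It is therefore enough to prove (1) when $A_0\in\mathcal A_1$, with $r$ still computed in $\mathcal A$. We enumerate $\mathcal A_1$, and the word "first" refers to this enumeration.

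Next we localize. Draw independent Poisson numbers with means $\delta n$ and $(1-2\delta)n$. Their sum exceeds $n$ with probability at most $e^{-cn}$. At this cost we may assume that we observe independent uniform Poisson samples $X^0$ and $X$ on $A_0$, with these expected sizes.

Let $\eta=\delta/4$. By Lemma 1, except with probability $Ce^{-cn}$, every $A\in\mathcal A_1$ covering $X^0$ satisfies $\lambda(A_0\setminus A)\le\eta\lambda(A_0)/4$. Let $\bar A$ be the first covering set whose volume is at most $1+\eta/2$ times the infimum over covering sets. If there is none, take the first set of $\mathcal A_1$. Outside the exceptional event,
$$\lambda(\bar A\Delta A_0)=\lambda(\bar A)-\lambda(A_0)+2\lambda(A_0\setminus\bar A)\le\eta\lambda(A_0).$$
From now on we condition on such an $X^0$. Then $A_0$ belongs to the known class
$$\mathcal B=\{A\in\mathcal A_1\mid\rho(A,\bar A)\le\eta\}.$$

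Multiplying $\lambda$ by a constant changes neither $\rho$ nor the clusters, so we normalize $(1-\eta)\lambda(\bar A)=1$. Then
$$1\le\lambda(A)\le\lambda(A\cup A')\le\frac{1+\eta}{(1-\eta)^2}\le1+\delta\qquad(A,A'\in\mathcal B). \tag{2}$$
Put $\mu=m\lambda$. The process $X$ has intensity $\gamma\mu$ on $A_0$, where
$$1+17\delta\le\gamma=\frac{1-2\delta}{(1-20\delta)\lambda(A_0)}\le2. \tag{3}$$

### The estimator

Suppose that we could ask which points of an auxiliary Poisson process of intensity $\mu/T$ belong to $A_0$. The answers would locate $A_0$ within $\mu$-distance $T^2$. The sample could then be used to enlarge this approximation to a set containing nearly all of $A_0$.

These answers are not available, so we let each candidate set supply its own. Two candidates at distance about $T$ give identical answers with probability bounded away from zero, and this lets us compare them.

Let $T_0$ be a power of two such that $2+\log T\le\delta T/2$ for all $T\ge T_0$. A *scale* is a power of two $T\in[T_0,m]$. Put $L=\lceil1/\delta\rceil$, and split $X$ at random into independent Poisson processes $X_1,\dots,X_L$ of equal intensity.

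Fix a scale $T$. Let $Y_1,Y_2,Y_3$ be Poisson processes on $\mathbb R^k$ with intensity $\mu/T$, independent of each other and of the data. For $A\in\mathcal B$ define the following sets.

- $A^{(i)}$ is the first set of $\mathcal B$ with $Y_i(A\Delta A^{(i)})=0$.
- $G(A)$ is the set of points lying in at least two of $A^{(1)},A^{(2)},A^{(3)}$.
- $B_i(A)$ is the first $A'\in\mathcal B$ which satisfies $\mu(A'\Delta G(A))\le T^2$ and covers all points of $X_i$ outside $G(A)$. If there is none, $B_i(A)=\emptyset$.
- $B(A)=G(A)\cup B_1(A)\cup\dots\cup B_L(A)$.

Put
$$v(A)=15\big(1+m\,r(A)\big),\qquad\Lambda_T(A)=\log\frac T{v(A)}.$$
We say that $A$ *fits* a set $B$ if
$$\mu(B\setminus A)\le3LT^2\qquad\text{and}\qquad\mu(A\setminus B)\le\Lambda_T(A).$$
A *rival* of $A$ is a set $A'\in\mathcal B$ which covers $X$, fits $B(A)$, and satisfies $T/2\le\mu(A\setminus A')\le2T$. The set $A$ *passes* at scale $T$ if it covers $X$, fits $B(A)$, and has no rival.

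Let $s_T(A)$ be the probability, over $Y_1,Y_2,Y_3$ alone, that $A$ does not pass. This is a function of the data. Put
$$S(A)=\sum_TT\,s_T(A),$$
the sum running over all scales. We define $\tilde A$ to be the first set of $\mathcal B$ with $S(\tilde A)\le1+\inf_{\mathcal B}S$.

Suppose that $T\le\mu(A\Delta A')\le2T$. With probability at least $e^{-6}$, no $Y_i$ has a point in $A\Delta A'$, and then $B(A)=B(A')$. In that case $A$ and $A'$ cannot both pass, since one would be a rival of the other. Thus $s_T(A)+s_T(A')\ge e^{-6}$.

By (2), all $\mu$-distances in $\mathcal B$ are at most $m$. Consequently
$$\mu(A\Delta A')\le T_0+2e^6\big(S(A)+S(A')\big)\qquad(A,A'\in\mathcal B),$$
and in particular
$$m\,\rho(\tilde A,A_0)\le C\big(1+S(A_0)\big). \tag{4}$$

It remains to show that the true set usually passes. Clusters enter through the following deterministic lemma.

**Lemma 3** *Suppose that $A_0$ fits $B$ at scale $T$, and let $T/2\le h\le2T$. Let $\mathcal N$ consist of the sets $A\in\mathcal B$ which fit $B$ and satisfy $h\le\mu(A_0\setminus A)\le h+1$. Then $\mathcal N$ has a subfamily of at most $CT^{2d}e^{(1+4\delta)h}$ sets such that each member of $\mathcal N$ is within $\mu$-distance $2\delta h$ of one of them.*

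**Proof** We may assume $\mathcal N\ne\emptyset$, so that $h\le\delta m$ by (2). The set $W=B\setminus A_0$ has $\mu(W)\le3LT^2$. Using (H) on $W$ with accuracy 1, split $\mathcal N$ into at most $CT^{2d}$ groups.

Consider a group with leader $A^*$, and put $B^*=A_0\cup(A^*\cap W)$. Look separately at $A_0$, at $W$, and at the complement of $A_0\cup B$. For each $A$ in the group this gives
$$\mu(A\setminus B^*)\le1+\Lambda_T(A),\qquad \mu(A\Delta B^*)\le(h+1)+1+\log T\le(1+\delta)h.$$

Let $A_1,\dots,A_M$ be members of the group at mutual $\mu$-distances greater than $2\delta h$. Number them so that $A_1$ has the largest value of $\Lambda_T$, and put
$$\epsilon=\frac{(1+\delta)h}m\le2\delta,\qquad\ell=\frac{1+\Lambda_T(A_1)}m .$$
By (2), conditions (C2) and (C3) hold with centre $B^*$. Moreover, for $i\neq j$,
$$\rho(A_i,A_j)>\frac{2\delta h}{(1+\delta)m}\ge\delta\epsilon.$$
So these sets form a $(\delta,\epsilon,\ell)$-cluster. Since $\ell\le(1+\log m)/m$ and $m$ is large,
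$$(1-\ell)^m\ge e^{-m\ell-1}=e^{-2}\,v(A_1)/T.$$
If the cluster were $m$-large, we would obtain the contradiction
$$m\,r(A_1)\ge m\epsilon(1-\ell)^m\ge\frac{v(A_1)}{2e^2}>m\,r(A_1).$$
Hence
$$M<2(1-\epsilon)^{-m}\le2\exp\Big(\frac{(1+\delta)h}{1-2\delta}\Big)\le2e^{(1+4\delta)h}.$$
Taking a maximal family $A_1,\dots,A_M$ in each group proves the lemma. $\square$

**Lemma 4** *For every scale $T\ge v(A_0)$,*
$$E\,s_T(A_0)\le C\big(v(A_0)/T\big)^{1+\delta}+Ce^{-cT}.$$

**Proof** Write $G$, $B_i$, $B$ and $\Lambda$ for $G(A_0)$, $B_i(A_0)$, $B(A_0)$ and $\Lambda_T(A_0)$. The set $A_0$ always covers $X$. We must bound the probability that it does not fit $B$ or has a rival.

Each point of $G\Delta A_0$ lies in at least two of the sets $A_0\Delta A_0^{(i)}$. These sets are i.i.d., and the $i$-th is missed by $Y_i$. Apply Lemma 2 to each pair, with $\nu=\mu/T$ and $t=T/3$. This gives
$$P\big(\mu(G\Delta A_0)>T^2\big)\le Ce^{-cT}.$$
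Fix $Y_1,Y_2,Y_3$ for which $\mu(G\Delta A_0)\le T^2$.

Now $A_0$ is eligible in the definition of each $B_i$. Hence $B_i\in\mathcal B$ and $\mu(B\setminus A_0)\le3LT^2$. The sets $(A_0\setminus G)\setminus B_i$ are i.i.d., the $i$-th is missed by $X_i$, and their intersection is $A_0\setminus B$. Apply Lemma 2 with intensity $\gamma\mu/L$ on $A_0$. By (3), $\gamma(1-1/L)\ge1+2\delta$, so
$$P\big(\mu(A_0\setminus B)>\Lambda\big)\le C(1+\Lambda)^{2dL}e^{-(1+2\delta)\Lambda}\le C\big(v(A_0)/T\big)^{1+\delta}.$$
This bounds the probability that $A_0$ does not fit $B$.

Next apply Lemma 1 with $W=A_0\setminus G$. Except with probability $CT^{4d}e^{-\delta T/2}$, every $A\in\mathcal B$ covering the points of $X$ outside $G$ satisfies
$$\mu\big((A_0\setminus G)\setminus A\big)\le\delta T/2. \tag{5}$$

Condition on the points of $X_1,\dots,X_L$ outside $G$, assuming that $A_0$ fits $B$ and that (5) holds. This fixes $B$, while the restriction of $X$ to $A_0\cap G$ remains Poisson with intensity $\gamma\mu$.

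Let $A$ be a rival of $A_0$. Choose an integer $h\in[T/2,2T]$ with $h\le\mu(A_0\setminus A)\le h+1$. Take $A'$ from the subfamily of Lemma 3 with $\mu(A\Delta A')\le2\delta h$. The set $W'=(A_0\cap G)\setminus A'$ has $\mu(W')\le h+1$, and by (5)
$$\mu(W'\setminus A)\ge h-\delta T/2-2\delta h\ge(1-3\delta)h.$$
The set $W'\setminus A$ contains no point of $X$. For fixed $h$ and $A'$, Lemma 1 and (3) bound the probability that such an $A$ exists by
$$CT^{2d}e^{-\gamma(1-3\delta)h}\le CT^{2d}e^{-(1+5\delta)h}.$$
Summing over $A'$ and $h$, we find that a rival exists with conditional probability at most $CT^{4d+1}e^{-\delta T/2}$. The lemma follows. $\square$

We now sum over the scales, using $s_T\le1$ for $T<v(A_0)$ and Lemma 4 otherwise. Since the scales are powers of two, $E\,S(A_0)\le Cv(A_0)$. By (4), and after restoring the exceptional events of the reductions,
$$E_{A_0}\rho(\tilde A,A_0)\le C\,v(A_0)/m+Ce^{-cn}\le C\big(r(A_0)+1/n\big).$$
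This is (1), and Theorem 1 is proved. $\square$

**Proof of Corollary 1** Let $\delta=1/40$, assume (REG\*), and consider an $n$-large cluster. If $\ell>\kappa\epsilon$, then $\epsilon(1-\ell)^n\le1/(\kappa n)$. Otherwise $n\epsilon\le\log M\le\log M_0$. Thus $r_\delta(n)=O(1/n)$, and Theorem 1 applies.

If (REG\*) fails, then for each $t\ge1$ there is a $(\delta,\epsilon,\epsilon/t)$-cluster with $M\ge2e^{2t}$. Put $n=\lfloor t/\epsilon\rfloor$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the cluster is $n$-large and $(1-\epsilon/t)^n\ge e^{-2}$. Hence $n\mathcal R_n\ge\delta t/(8e^2)$, so $n\mathcal R_n$ is unbounded. $\square$

## 3 The polyhedral case

In this section and the next, constants may depend on the class. We call a set or function *definable* if it is globally subanalytic; this includes all semialgebraic sets and functions. We assume

**(DEF)** $\mathcal A=\{A_\theta\mid\theta\in\Theta\}$, where the set $\Theta\subset\mathbb R^p$ and the function $(\theta_1,\dots,\theta_4)\mapsto\lambda(A_{\theta_1}\cap\dots\cap A_{\theta_4})$ are definable.

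The main example is a *semialgebraic family of polyhedra*. Here $A_\theta$ is a fixed Boolean combination of finitely many half-spaces whose coefficients are semialgebraic functions of $\theta$. Such a class satisfies (VC). It satisfies (DEF) because, after triangulation, the volumes are sums of absolute values of determinants. This covers polytopes with a bounded number of vertices or facets, and unions of a bounded number of them.

**Theorem 2** *Under (VC) and (DEF), exactly one of the following holds as $n\to\infty$:*
$$\mathcal R_n=O\Big(\frac1n\Big),\qquad\mathcal R_n\asymp\frac{\log\log n}n,\qquad\mathcal R_n\asymp\frac{\log n}n.$$

We use the following standard properties (see van den Dries and Miller [6]).

- Definability is preserved by first-order constructions, including suprema. A point can be chosen definably from each nonempty set of a definable family.
- In a definable family of functions of one variable, each domain splits into boundedly many points and open intervals on which the function is continuous and monotone. The endpoints depend definably on the parameter.
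- A positive definable function of $\tau>0$ is asymptotic to a constant times a power of $\tau$, both at $0$ and at $\infty$.

Let $(U_w,\sigma_w)$ be a definable family of nonempty, totally bounded pseudometric spaces with $U_w\subset\mathbb R^p$. Write $N_w(\eta)$ for the least number of sets of $\sigma_w$-diameter at most $\eta$ covering $U_w$.

**Lemma 5** *For each $\eta>0$ there are constants $\eta',C>0$ and definable functions $K,R\ge2$ such that for all $w$*
$$K(w)+\log R(w)\le CN_w(\eta'),\qquad N_w(\eta)\le C\big(K(w)\log R(w)\big)^p.$$

**Proof** We may assume $U_w\subset(0,1)^p$. First let $p=1$, and suppress $w$. Diameters always refer to $\sigma$.

Every closed ball is a union of boundedly many intervals, some possibly degenerate. So, for any $\xi>0$, the set $U$ is covered by at most $CN(\xi/2)$ intervals of diameter at most $\xi$. An interval of larger diameter must contain one of their endpoints. Therefore
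$$U\text{ contains at most }CN(\xi/2)\text{ disjoint intervals of diameter greater than }\xi. \tag{6}$$

Let $s(x)$ be the largest $s\ge0$ such that $(x-s,x+s)$ lies in $U$ and has diameter at most $\eta$. Split $U$ into boundedly many points and open intervals on which $s$ is monotone. On each such interval, translate and, if necessary, reflect the coordinate. The interval becomes $0<y<y_0$, with $s$ nondecreasing.

Every open subinterval of $(0,y)$ of length greater than $2s(y)$ has diameter greater than $\eta$. By (6), $s(y)>0$ and $y/s(y)\le CN(\eta/2)$. Let $K$ be $2$ plus the supremum of all the ratios $y/s(y)$.

Let $g(y)$ be the diameter of $[y/2,y]$. For $y_1\le y_2$, the triangle inequality gives
$$\sigma(y_1,y_2)\le\big(1+\log_2(y_2/y_1)\big)\sup_{[y_1,y_2]}g.$$
Take the supremum of $\sigma(y_1,y_2)/\sup_{[y_1,y_2]}g$ over the whole family, subject to $y_2/y_1\le\tau$, with $0/0=0$. This is a nondecreasing definable function of $\tau$ of at most logarithmic growth. It is therefore bounded by a constant $C_0\ge1$, and
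$$\sigma(y_1,y_2)\le C_0\sup_{[y_1,y_2]}g.$$

It follows that each component of $\{g\le\eta/C_0\}$ has diameter at most $\eta$. If a component of $\{g>\eta/C_0\}$ has endpoints $y_1\le y_2$, then (6), applied to intervals $[y/2,y]$, gives $y_1>0$ and
$$\log(y_2/y_1)\le CN\big(\eta/(2C_0)\big).$$
Let $R$ be $2$ plus the largest of these ratios $y_2/y_1$, or $2$ if there are none. The first inequality of the lemma now holds.

We next describe a net. For each component of $\{g>\eta/C_0\}$ take the map $u\mapsto uy_2$, where $0<u<1$. For each remaining component, and each point of the splitting, take a constant map to one of its points. This gives boundedly many definable maps $x_j(w,u)\in U_w$.

For any $K'\ge K$ and $R'\ge R$, put
$$\Gamma=\{(1+1/K')^{-i}\mid i\ge1\}\cap[1/(2R'),1).$$
This grid has at most $CK'\log R'$ elements. Each $y$ in a component of the first kind satisfies $0<y-uy_2<y/K'\le s(y)$ for some $u\in\Gamma$. Hence the points $x_j(w,u)$, $u\in\Gamma$, form an $\eta$-net.

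The lemma now follows by induction on $p$, the case $p=0$ being trivial. Apply the construction above, with $\eta/4$, to the fibres of $U_w$ over the first $p-1$ coordinates $x'$. Let $K'(w)$ and $R'(w)$ be the suprema of the resulting functions over $x'$. They are finite and satisfy the first inequality, because each fibre is a subspace of $U_w$.

Every point of $U_w$ is within $\eta/4$ of one of the at most $CK'\log R'$ sections
$$x'\mapsto\big(x',x_j(w,x',u)\big),\qquad u\in\Gamma.$$
As $(w,j,u)$ varies, with $0<u<1$, the sections form a definable family of spaces parametrized by subsets of $\mathbb R^{p-1}$. Apply the induction hypothesis to them with $\eta/2$, and take suprema of the resulting functions over $(j,u)$. Their maxima with $K'$ and $R'$, respectively, satisfy both inequalities. $\square$

**Proof of Theorem 2** Put $\delta=1/40$ and $\eta=\delta/256$. For $w=(\theta',\theta'',\epsilon,\kappa)$ with $\epsilon,\kappa\in(0,1/2]$, let $B_w=A_{\theta'}\cup A_{\theta''}$ and
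$$U_w=\{\theta\mid\rho(A_\theta,B_w)\le\epsilon,\ \ \lambda(A_\theta\setminus B_w)\le\kappa\epsilon\,\lambda(A_\theta)\},$$
$$\sigma_w(\theta_1,\theta_2)=\frac{\lambda((A_{\theta_1}\Delta A_{\theta_2})\cap B_w)}{\epsilon\,\lambda(B_w)}.$$
We keep only those $w$ with $U_w\ne\emptyset$. The family is definable by (DEF) and inclusion–exclusion. By (H), $N_w(\xi)\le C_\xi\,\epsilon^{-d}$ for each $\xi>0$.

Let $K,R,\eta'$ come from Lemma 5, and let $W_\tau$ be the set of $w$ with $\epsilon,\kappa\le\tau$. There are three cases.

- (I) Both $K$ and $R$ are bounded on some $W_{\tau_0}$.
- (II) $K$ is bounded on some $W_{\tau_0}$, but $R$ is unbounded on every $W_\tau$.
- (III) $K$ is unbounded on every $W_\tau$.

We begin with the lower bounds. A maximal subset of $U_w$ with mutual distances greater than $\eta'/2$ has at least $N_w(\eta')$ points. Since $\lambda(A_\theta)\le2\lambda(B_w)$ on $U_w$, it gives an $(\eta'/8,\epsilon,\kappa\epsilon)$-cluster with
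$$M\ge c\,\big(K(w)+\log R(w)\big).$$

In case (III), choose definably $w(\tau)\in W_\tau$ with $K(w(\tau))\ge1/\tau$. Its coordinate $\epsilon(\tau)$ is continuous for small $\tau$, and asymptotic to a constant times a positive power of $\tau$. So there is $\alpha>0$ such that every small $\epsilon$ occurs in some $w$ with $\kappa\le\epsilon^\alpha$ and $K(w)\ge\epsilon^{-\alpha}$. Take $\epsilon=\alpha\log n/(4n)$. For large $n$ the cluster is $n$-large, and $n\kappa\epsilon\to0$. Theorem 1 gives $\mathcal R_n\ge c\log n/n$.

In case (II), the same argument applied to $R$ gives clusters with $\kappa\le\epsilon^\alpha$ and $M\ge c\log(1/\epsilon)$. Taking $\epsilon=\log\log n/(4n)$ yields $\mathcal R_n\ge c\log\log n/n$.

For the upper bounds, fix $\kappa\le\delta/24$, with $\kappa\le\tau_0$ in cases (I) and (II). Consider an $n$-large $(\delta,\epsilon,\ell)$-cluster. If $\epsilon<1/n$ or $\ell>\kappa\epsilon$, it contributes $O(1/n)$ to $r_\delta(n)$. Otherwise, normalize $\lambda$ so that the centre has $\lambda(B)=1$. Then, for $i\ne j$,
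$$\tfrac12\le\lambda(A_i)\le2,\quad\lambda(A_i\Delta B)\le2\epsilon,\quad\lambda(A_i\setminus B)\le2\kappa\epsilon,\quad\lambda(A_i\Delta A_j)>\delta\epsilon/2.$$
The traces on $B$ are more than $\delta\epsilon/4$ apart. By (H), $M\le C\epsilon^{-d}$, so $n\epsilon\le\log M\le C\log n$. This settles case (III). In the other cases it shows that $16\epsilon\le\min(\tau_0,1/2)$ for large $n$.

Apply (H) on $B\setminus A_1$ with accuracy $\kappa\epsilon$. This splits the cluster into boundedly many groups. In a group with leader $A^*$, the set $B'=A_1\cup A^*$ satisfies
$$\lambda(A_i\setminus B')\le3\kappa\epsilon,\qquad\lambda(A_i\Delta B')\le8\epsilon,\qquad\lambda((A_i\Delta A_j)\cap B')>\delta\epsilon/4.$$
The group therefore lies in the space $U_w$ with $B_w=B'$ and last coordinates $(16\epsilon,\kappa)$. Its mutual $\sigma_w$-distances exceed $\eta$, since $\lambda(B')\le4$. So it has at most $N_w(\eta)$ members.

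In case (I), Lemma 5 gives $M\le C$, and hence $n\epsilon\le C$.

In case (II), consider the supremum of $R(w)$ over all $w$ with a given third coordinate. It is finite by the first inequality of Lemma 5. It is also definable, and so grows at most polynomially as that coordinate tends to zero. Thus $M\le C(\log(1/\epsilon))^p$ and $n\epsilon\le C\log\log n$. Theorem 1 completes the proof. $\square$

All three regimes occur.

- The intervals $[0,\theta]$, $\theta\ge1$, satisfy (REG\*).
- Remove from $[0,1]$ an arbitrary interval of length at most $1/2$. Disjoint holes give clusters with $\ell=0$ and $M$ of order $1/\epsilon$, so the rate is $\log n/n$.
- Remove from the unit square a rectangle $[0,s]\times[0,t]$ with $s,t\le1/2$. Dyadic values of $s$ with $st=\epsilon$ give clusters with $\ell=0$ and $M$ of order $\log(1/\epsilon)$. Conversely, all rectangles within distance $O(\epsilon)$ of a given one differ from it only inside a common set of area $O(\epsilon\log(1/\epsilon))$. By (H), every cluster has at most $C(\log(1/\epsilon))^d$ members, so the rate is $\log\log n/n$.

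## 4 The notched discs

Schreiber's standing assumptions, (R0)–(R2) in [16], are as follows. The sets are compact, are star-shaped about $0$, and contain $0$ in their interior. The class is closed in the Hausdorff metric and under dilations with ratio greater than 1. We construct VC classes with these properties on which the ML estimator fails to attain the minimax rate. Failures of maximum likelihood in other finite-dimensional models are known; see Birgé [3].

In the plane use the coordinates $x=\arg z/(2\pi)\in[0,1)$ and $y=\pi|z|^2$, so that $d\lambda=dx\,dy$. Fix $a\in[0,1]$ and put
$$b(s)=\tfrac12\,s\,(\log(1/s))^{-a},\qquad b(0)=0.$$
On $[0,1/4]$ this function is increasing, is 1-Lipschitz, and satisfies $b(s)\le s/2$.

For $u,s\in[0,1/4]$, let $f_{u,s}$ equal 1 on the *notch* $(u,u+s)$, equal 3 on $[u+\frac12,u+\frac12+b(s)]$, and equal 2 elsewhere. Let $\mathcal A$ consist of the sets
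$$A(\beta,u,s)=\{y\le\beta f_{u,s}(x)\},\qquad\beta\ge1.$$
This class satisfies (R0)–(R2). It satisfies (VC) because each of its sets is a Boolean combination of boundedly many discs and half-planes.

**Theorem 3** *For this class, $\mathcal R_n\asymp(\log n)^a/n$. At $A_0=A(1,0,0)$, every ML estimator satisfies*
$$P\Big(\rho(\hat A_n,A_0)\ge\frac{\log n}{16n}\Big)\to1.$$

**Proof** Let $\delta=1/40$. For the lower bound put $\epsilon=(\log n)^a/(4n)$. The sets $A(1,i\epsilon,\epsilon)$ with $0\le i\epsilon\le1/4$ form a $(\delta,\epsilon,b(\epsilon))$-cluster with centre $\{y\le2\}$. For large $n$ we have $M\ge n/\log n$, $(1-\epsilon)^{-n}\le\sqrt n$ and $b(\epsilon)\le1/n$. Hence $r_\delta(n)\ge c(\log n)^a/n$.

For the upper bound take an $n$-large cluster $A_i=A(\beta_i,u_i,s_i)$ with centre $B$ and $\epsilon\ge1/n$. Rescale so that $\beta_1=1$. Then $\lambda(A_i\Delta A_1)\le C\epsilon$ and $\lambda(B\setminus A_1)\le C\epsilon$. Any two of the functions $f_{u,s}$ both equal 2 on a set of length at least $1/4$, so $|\beta_i-1|\le C\epsilon$.

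The parametrization is Lipschitz, so by (C1) the triples $(\beta_i,u_i,s_i)$ are $c\epsilon$-separated. Thus $M\le C\epsilon^{-3}$ and $\epsilon\le C\log n/n$. In particular, all $\beta_i$ are close to 1 for large $n$, and the notches $I_i$ satisfy $|I_i\Delta I_1|\le C\epsilon$.

Fix a small $c_0>0$ and put $b_0=b(c_0\epsilon)$, so that $b_0\ge c\epsilon(\log n)^{-a}$. If $\ell\ge b_0/12$, then
$$\epsilon(1-\ell)^n\le\frac{\epsilon}{n\ell}\le\frac{C(\log n)^a}n.$$
Suppose therefore that $\ell<b_0/12$. We count three kinds of members.

First, if $s_i\le c_0\epsilon$, then $A_i$ differs from the disc $\{y\le2\beta_i\}$ by area at most $2c_0\epsilon$. For small $c_0$, condition (C1) forces the corresponding $\beta_i$ to be $c\epsilon$-separated. There are at most $C$ such members.

Second, if $I_i$ meets $I_1$, then the triple of $A_i$ is within $C\epsilon$ of that of $A_1$. Again there are at most $C$ such members.

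For any remaining member we have $c_0\epsilon<s_i\le C\epsilon$ and $s_1\le C\epsilon$. The set $A_i$ contains the coordinate rectangle
$$[u_i+\tfrac12,\ u_i+\tfrac12+b_0]\times[\tfrac94,\tfrac{11}4].$$
By (C3), at least half of this rectangle lies in $B$. But $\lambda(B\cap\{y>2\})\le C\epsilon$, so at most $C\epsilon/b_0$ of these rectangles can be pairwise disjoint. The corresponding $u_i$ therefore lie in at most $C\epsilon/b_0$ intervals of length $2b_0\le\epsilon$, and each interval accounts for at most $C$ members.

Altogether $M\le C(\log n)^a$, and
$$n\epsilon\le\log M\le C+a\log\log n\le C(\log n)^a. \tag{7}$$
Thus $r_\delta(n)\asymp(\log n)^a/n$, and Theorem 1 gives the minimax rate.

Finally, under $A_0=A(1,0,0)$ the $x$-coordinates of the sample are uniform. Put $s=\log n/(2n)$. With probability tending to 1, some interval $(u,u+s)\subset[0,1/4]$ contains none of them. Then $A(1,u,s)$ covers the sample and has volume at most $2-s/2$. It follows that $\lambda(A_0\setminus\hat A_n)\ge s/2$ and $\rho(\hat A_n,A_0)\ge s/8$. $\square$

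For $0<a<1$ this example also separates Theorem 1 from the two classical kinds of packing bound.

The construction in the first paragraph of the proof gives $n$-large clusters with $\epsilon=\log n/(4n)$, whatever the value of $a$. Ordinary local entropy, which ignores $\ell$, therefore gives only the upper bound $\log n/n$.

On the other hand, by (7), an $n$-large cluster with $\ell=0$ has $\epsilon=O(\log\log n/n)$. Clusters contained in their centres therefore give too small a lower bound. The minimax rate lies strictly between the two.

## 5 Concluding remarks

The proof of Theorem 1 uses no geometry of $\mathbb R^k$. It remains valid when $\lambda$ is any $\sigma$-finite Borel measure, with Poisson points counted according to multiplicity. It thus covers samples from a known distribution truncated to an unknown member of a VC class.

The constant in Theorem 1 must grow at least exponentially with the VC dimension. To see this, fix $d$, take a large prime $q$, put $T=\frac14\log q$, and take $n$ much larger than $q^2$. Choose disjoint intervals $H_j\subset[0,1]$, $j\in\mathbb F_q$, of length $T/n$. Outside $[0,1]$ choose disjoint intervals $J_{x,y}$, $(x,y)\in\mathbb F_q^2$, of length $d/(4qn)$. For a polynomial $f$ over $\mathbb F_q$ of degree at most $d$, whose coefficient at $x^d$ is $j(f)$, put
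$$A_f=\big([0,1]\setminus H_{j(f)}\big)\cup\bigcup_xJ_{x,f(x)}.$$
This class has VC dimension at most $d+2$. In the next two paragraphs, $c$ and $C$ are absolute constants.

Choose $f$ uniformly at random. With probability at least $1/2$, at most $d$ observations fall outside $[0,1]$, and they then carry no information about $j(f)$. The counting argument at the start of Section 2 gives $\mathcal R_n\ge cT/n$.

Now consider an $m$-large cluster with $m\ge n/2$. Since $M\le q^{d+1}$, it has $\epsilon\le CdT/n$. If $\ell\ge d/(16n)$, it contributes at most $CdTe^{-d/32}/n$ to $r_\delta(m)$. Otherwise its centre contains half of the outer part of each member, although the centre has measure at most $CdT/n$ outside $[0,1]$. Two distinct outer parts share at most $d$ of their $q$ intervals, so $M\le CT$ and $n\epsilon\le2\log(CT)$. Letting $q\to\infty$ shows that the constant for VC dimension $d+2$ is at least $ce^{d/32}/d$.

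Three questions remain open. We have not determined the exact leading constant of the risk. The estimator of Section 2 is explicit, but we have no efficient algorithm for computing it. Finally, the volumes of curved semialgebraic sets can involve logarithms of the parameters, so (DEF) may fail for them. Theorem 1 still applies to such families, but we have not classified their possible rates.
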